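\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Tr}{\mathbf{Tr}}
\newcommand{\tl}{\tilde\lambda}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A short proof of the solution path theorem for\\ well-conditioned (inverse) covariance estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A bound on the condition number keeps an estimated covariance or precision matrix safely invertible. For orthogonally invariant, separable convex losses, Oh, Rajaratnam, and Won (2015) showed that the constrained estimator clips its eigenvalues to an interval $[u,v]$, and described the path of $(u,v)$ by joining solutions of differential equations. We give a shorter proof. The whole path obeys one equation with separated variables, $\varphi(u)=\psi(v)$, where $\varphi$ is increasing and both sides can be tabulated in $O(p)$ operations. Continuity, piecewise smoothness, the differential equations, and the initial point follow by inverting $\varphi$. One clause of the original theorem, that its forward algorithm always traces the path in $O(p)$ steps, is false. We prove it for a class containing the likelihood losses, and show that under quadratic loss the path can have $p^2/9$ corners.
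\end{abstract}

\section{Introduction}

Many statistical procedures need an estimate of a $p\times p$ covariance matrix that can be inverted stably. The sample covariance matrix $S$ does not qualify when $p$ is comparable to the sample size or larger. One remedy is to estimate within
$$
\mathcal C_\kappa=\{\Omega:\ uI\preceq\Omega\preceq\kappa uI\ \text{for some } u>0\},\qquad \kappa\ge1,
$$
the set of positive definite matrices with condition number at most $\kappa$. \citet{Won2013} did so for the Gaussian likelihood. \citet*{ORW}, henceforth ORW, treated the general problem
\begin{align}\label{eqn:problem}
\begin{array}{ll}
\text{minimize} & F(\Omega)=L(\Omega)-\Tr(\Omega f(S))\\
\text{subject to} & \Omega\in\mathcal C_\kappa,
\end{array}
\end{align}
where $f(S)$ is symmetric. Their theorems concern orthogonally invariant $L$ with $L(\diag(\lambda_1,\dots,\lambda_p))=\sum_i l_i(\lambda_i)$, each $l_i$ being closed convex. Invariance under permutations makes the $l_i$ equal up to constants, so we write $l$ for all of them. We assume that $l$ is finite somewhere on $(0,\infty)$. The leading instances are:
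\begin{enumerate}
\item Gaussian likelihood: $l(\lambda)=-\log\lambda$, $f(S)=-S$.
\item Gaussian likelihood with nuclear norm penalties \citep{Chi2014}: $l(\lambda)=-\log\lambda+c_1\lambda+c_2/\lambda$ with $c_1,c_2\ge0$, $f(S)=-S$.
\item Quadratic loss: $l(\lambda)=\lambda^2/2$, $f(S)=S$.
\end{enumerate}

The main result of ORW, their Theorem 2, describes the solution of \eqref{eqn:problem} as $\kappa$ varies. It rests on their Theorem 1, for fixed $\kappa$. Their argument passes to ordered eigenvalues by the von Neumann--Fan inequality, removes the order constraint, and divides the plane of clipping levels $(u,v)$ into rectangles. It then applies the implicit function theorem in each rectangle and matches the arcs across sides and corners in a separate lemma.

We reprove both theorems. The main simplification is to multiply the optimality condition by $u$. This eliminates $\kappa$ and separates the variables, so the path is the graph of one explicit continuous function. There are no arcs to match, and neither the implicit function theorem nor $l''>0$ is needed. For fixed $\kappa$, we compare a matrix with its diagonal, so Jensen's inequality suffices and no order constraint arises.

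Several ingredients are known. The clipping formula and the rectangles go back to \citet{Won2013}. For norm losses, \citet{Tanaka2014} reduce to a univariate convex problem and use binary search; see also \citet{Aubry2018}. Scalar equations for the clipping level at fixed $\kappa$ are given by \citet{Wang2021} for case 3 and by \citet{Wang2026} for a range of divergences. The comparison with the diagonal is Peierls' inequality \citep[see][]{Carlen2010}, and \citet{Afham2026} uses a similar pinching step to justify clipping to a fixed interval. In case 1, the common value of the two sides of our equation is the tuning parameter of the log condition number penalty of \citet{Tyler2020}, whose path is the closest precedent for ours.

Section \ref{sec:path} contains the two theorems. Section \ref{sec:quadratic} shows that the assertion of ORW about their Algorithm 1 fails in case 3, so that this clause needs the extra hypothesis under which we prove it. Section \ref{sec:conclusion} concludes, and Appendix 1 holds the argument for fixed $\kappa$.

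\section{Solution path for spectral $L(\Omega)$}\label{sec:path}

Let $f(S)=V\diag(d_1,\dots,d_p)V^T$ with $V$ orthogonal and $d_1\ge\dots\ge d_p$. Put $\sigma_j=d_1+\dots+d_j$, $\bar d=\sigma_p/p$, and $g_i(\lambda)=l(\lambda)-d_i\lambda$. For a convex function, a prime denotes the right derivative, taken to be $-\infty$ to the left of the domain and $+\infty$ to its right. Since $l$ is closed convex, $l'$ is nondecreasing and right-continuous \citep[Theorem 24.1]{Rockafellar1970}. Hence the numbers $\tl_i=\inf\{\lambda>0:l'(\lambda)\ge d_i\}\in[0,\infty]$ satisfy $\tl_1\ge\dots\ge\tl_p$ and
\begin{align}\label{eqn:sign}
g_i'(\lambda)\ge0\iff\lambda\ge\tl_i\qquad(\lambda>0).
\end{align}
Thus $\tl_i$ is the smallest minimizer of $g_i$ on $[0,\infty)$, or $\infty$ if there is none. For $0<u\le v$ define
$$
\Omega(u,v)=V\diag\big(\max(u,\min(\tl_i,v))\big)V^T,
$$
and, with $x_+=\max(x,0)$,
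$$
A(u)=\sum_{i=1}^p\big(l'(u)-d_i\big)_+,\qquad B(v)=\sum_{i=1}^p\big(d_i-l'(v)\big)_+ .
$$
The function $A$ is nondecreasing and $B$ is nonincreasing. If exactly $j$ of the $\tl_i$ exceed $\lambda$, then by \eqref{eqn:sign}, with $0\cdot\infty=0$,
\begin{align}\label{eqn:table}
A(\lambda)=(p-j)\,l'(\lambda)-(\sigma_p-\sigma_j),\qquad B(\lambda)=\sigma_j-j\,l'(\lambda).
\end{align}

Let $R_{a,b}$ be the rectangle of points $(u,v)$ for which exactly $a$ of the $\tl_i$ are less than $u$ and exactly $b$ are greater than $v$, and let
$$
l_{a,b}(u)=\sum_{i>p-a}g_i(u)+\sum_{i\le b}g_i(\kappa u)
=a\,l(u)+b\,l(\kappa u)-(\sigma_p-\sigma_{p-a}+\kappa\sigma_b)\,u.
$$
The indices used by ORW are $\alpha=a$ and $\beta=p-b+1$. We count operations as they implicitly do: the spectral decomposition is given, and a scalar evaluation, equation, or minimization with a bounded number of terms has unit cost. Minimizers are understood to have finite value.

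\begin{theorem}\label{thm:fixed}
Let $l$ be closed convex, fix $\kappa\ge1$, and put $\Phi(u)=F(\Omega(u,\kappa u))$ for $u>0$.
\begin{enumerate}
\item[(a)] Problem \eqref{eqn:problem} has a solution if and only if $\Phi$ has a minimizer, and $\Omega(u^\star,\kappa u^\star)$ is a solution if and only if $u^\star$ minimizes $\Phi$. The function $\Phi$ is convex, with
$$
\Phi'(u)=A(u)-\kappa B(\kappa u).
$$
\item[(b)] Let $(u,\kappa u)\in R_{a,b}$. If $u$ minimizes $l_{a,b}$, then it minimizes $\Phi$. The converse holds provided $l$ is differentiable at any $\tl_i$ that equals $u$ or $\kappa u$.
\item[(c)] If a solution exists, then $u^\star$ and its pair $(a,b)$ can be found in $O(p)$ operations, of which only $O(\log^2p)$ depend on $\kappa$.
\end{enumerate}
\end{theorem}
See Appendix 1 for the proof.

\begin{remark}
This is Theorem 1 of ORW with its tacit provisos made explicit. A solution need not exist, as $l(\lambda)=\lambda^2/2$ with $f(S)=0$ shows. The proviso in (b) is also needed. Take $l(\lambda)=\lambda^2/2+|\lambda-1|$, $(d_1,d_2)=(3,1)$, and $\kappa=1$. Then $u^\star=1$ and $(1,1)\in R_{0,1}$, but $l_{0,1}$ is minimized at $2$. Parts (a) and (c) cover such cases too.
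\end{remark}

From now on, let $l$ be twice differentiable at every positive point of its domain. Then $l':(0,\infty)\to[-\infty,\infty]$ is continuous, because closedness makes $l$ blow up at any finite positive endpoint of the domain. So the minimizers of $\Phi$ are the zeros of $\Phi'$. Call a pair $0<u\le v$ \emph{optimal} if $\Omega(u,v)$ solves \eqref{eqn:problem} for $\kappa=v/u$. By Theorem \ref{thm:fixed}(a), this means $A(u)=(v/u)B(v)$, that is,
\begin{align}\label{eqn:balance}
\varphi(u)=\psi(v),\qquad\text{where}\quad\varphi(u)=uA(u),\quad\psi(v)=vB(v).
\end{align}
If both sides vanish, then $l'(u)\le d_p$ and $l'(v)\ge d_1$. In that event $[u,v]$ contains a minimizer of every $g_i$, and $\Omega(u,v)$ is an unconstrained estimate, which remains a solution for all larger $\kappa$. The \emph{solution path} consists of the other optimal pairs, those for which both sides of \eqref{eqn:balance} are positive.

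\begin{example}\label{ex:likelihood}
Let $s_i\ge0$ be the eigenvalues of $S$. In case 1, equation \eqref{eqn:balance} reads
$$
\sum_i(s_iu-1)_+=\sum_i(1-s_iv)_+,
$$
which displays the piecewise linear path of \citet{Won2013}. In case 2,
$$
\psi(v)=\sum_i\big(1+c_2/v-(s_i+c_1)v\big)_+ .
$$
In both cases $\psi$ is nonincreasing.
\end{example}

\begin{example}\label{ex:quadratic}
In case 3, equation \eqref{eqn:balance} reads $u\sum_i(u-d_i)_+=v\sum_i(d_i-v)_+$. Within $R_{a,b}$ this gives
$$
u^\star=\frac{\sigma_p-\sigma_{p-a}+\kappa\sigma_b}{a+\kappa^2b},
$$
in agreement with \citet[Theorem 3.1]{Wang2021}. Here $\psi$ need not be monotone.
\end{example}

\begin{theorem}\label{thm:path}
Let $l$ be closed convex and twice differentiable in the above sense.
\begin{enumerate}
\item[(a)] The solution path is the continuous curve
\begin{align}\label{eqn:curve}
u=\varphi^{-1}(\psi(v)),\qquad v\in J=\{v>0:\ \bar d\le l'(v)<d_1\}.
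\end{align}
On the interval $J$, the ratio $\kappa=v/u$ is nondecreasing, and strictly increasing if $l$ is strictly convex. The initial point, where $\kappa=1$, is found by solving $l'(u)=\bar d$.
\item[(b)] Off the lines $u=\tl_i$ and $v=\tl_i$, the curve is as smooth as $l'$: it is differentiable, and $C^k$ if $l'$ is $C^k$. In the interior of $R_{a,b}$ it satisfies
\begin{align}\label{eqn:ode}
\frac{du}{d\kappa}=\frac{\sigma_b-b\,l'(\kappa u)-\kappa u\,b\,l''(\kappa u)}{a\,l''(u)+\kappa^2b\,l''(\kappa u)}
\end{align}
wherever the right side is defined.
\item[(c)] The initial point and formulas for all pieces of $\varphi$ and $\psi$, which give the entire path through \eqref{eqn:curve}, can be found in $O(p)$ operations.
\item[(d)] If $\psi$ is nonincreasing on $J$, as in cases 1 and 2, then the path visits at most $p-1$ rectangles and can leave each only by its left or top side. Its arcs can then be listed in $O(p)$ operations.
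\end{enumerate}
\end{theorem}

\begin{proof}
(a) The function $\varphi(u)=uA(u)$ is continuous and nondecreasing, tends to $0$ as $u\downarrow0$, and is strictly increasing where it is positive and finite. Therefore $\varphi(u)=\psi(v)>0$ has a root $u\in(0,v]$ exactly when $0<\psi(v)\le\varphi(v)$, and this root is unique and continuous in $v$. Now $\psi(v)>0$ means $l'(v)<d_1$, while
$$
\varphi(v)-\psi(v)=pv\,\big(l'(v)-\bar d\,\big).
$$
This proves \eqref{eqn:curve}, and shows that $(u,u)$ is optimal exactly when $l'(u)=\bar d$.

Suppose two points of the path have $v_1<v_2$ and $\kappa_1\ge\kappa_2$. Then $u_1<u_2$, so
$$
0<B(v_1)=A(u_1)/\kappa_1\le A(u_2)/\kappa_2=B(v_2)\le B(v_1).
$$
Equality holds throughout. Hence $\kappa_1=\kappa_2$ and $A(u_1)=A(u_2)>0$. The latter forces $l'(u_1)=l'(u_2)$, which strict convexity excludes.

(b) Off the lines, $\varphi$ and $\psi$ are as smooth as $l'$ by \eqref{eqn:table}, and $\varphi'(u)\ge A(u)>0$. So $\varphi^{-1}\circ\psi$ is equally smooth. Inside $R_{a,b}$ we have $A'(u)=a\,l''(u)$ and $B(v)=\sigma_b-b\,l'(v)$. Differentiating $A(u)=\kappa B(\kappa u)$ with respect to $v$, denoted by a dot, gives
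$$
\big(a\,l''(u)+\kappa^2b\,l''(\kappa u)\big)\,\dot u=\big(B(\kappa u)-\kappa u\,b\,l''(\kappa u)\big)\,\dot\kappa .
$$
If the coefficient of $\dot u$ is nonzero, then $\dot\kappa\ne0$, because $u\dot\kappa+\kappa\dot u=1$. Division gives \eqref{eqn:ode}.

(c) Compute the $\tl_j$ and the partial sums $\sigma_j$, and solve $l'(u)=\bar d$. The required formulas are then \eqref{eqn:table}, multiplied by $\lambda$.

(d) By \eqref{eqn:curve}, $u$ is nonincreasing in $v$, so the counts $a$ and $b$ can only fall. Both are at least $1$ because $A(u),B(v)>0$, and $a+b\le p$. Hence at most $p-1$ rectangles occur. The exit from each is found from two scalar equations, one for its left side and one for its top.
\end{proof}

\begin{remark}
Equation \eqref{eqn:ode} is equation (5) of ORW. Part (b) says that the path can have corners only on the lines; continuity of the slope elsewhere uses continuity of $l''$, which appears in \eqref{eqn:ode}. The procedure in (d) is their Algorithm 1, which we call the forward algorithm. For every loss, once the table in (c) is built, the point of the path for any given $\kappa$ costs $O(\log^2p)$ operations by Theorem \ref{thm:fixed}(c).
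\end{remark}

\section{Path complexity for quadratic $L(\Omega)$}\label{sec:quadratic}

ORW assert that the forward algorithm finds the path with no condition on $\psi$. It tests only the left and top sides of a rectangle, however, and $u$ can increase with $\kappa$ in case 3, as \citet[Section 3.3]{Wang2021} observed. Equation \eqref{eqn:balance} makes the consequences easy to see.

\paragraph{Illustration}
Take case 3 with $S=\diag(7,2,0,0,0)$. The path starts at $u=v=9/5$. We have $\varphi(2)=12$, and $\psi(v)=v(7-v)$ on $[2,7]$. Thus $u>2$ for $3<v<4$, that is, for $3/2<\kappa<2$, and the path leaves $R_{3,1}$ through its right side. At $\kappa=7/4$, Example \ref{ex:quadratic} with $(a,b)=(4,1)$ gives $u^\star=228/113$. The forward algorithm keeps $(a,b)=(3,1)$ and returns $196/97$.

\medskip
Testing the right side as well would not rescue the operation count.

\begin{proposition}
In case 3, for each $p=3m$ there is a matrix $S\succeq0$ whose solution path has at least $m^2$ corners. Hence no algorithm can always list the smooth arcs in $O(p)$ operations.
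\end{proposition}

\begin{proof}
Put $d_k=2(\sqrt k-\sqrt{k-1})$ for $k\le m$. The other $2m$ eigenvalues will lie in $[0,1/\sqrt m)$. For $k\le m$ we then have $\sigma_k=2\sqrt k$ and $d_{k+1}<1/\sqrt k<d_k$. On the disjoint intervals $J_k=(1/\sqrt k,\,d_k)$,
$$
\psi(v)=v\big(2\sqrt k-kv\big)=1-\big(\sqrt k\,v-1\big)^2 .
$$
So on $J_k$ the function $\psi$ falls from $1$ to $\psi(d_k)$ with nonzero derivative. The number $c=\max_{k\le m}\psi(d_k)$ is less than $1$ and does not depend on the other eigenvalues.

Choose $e>0$ with $c<me^2<1$. Let the other eigenvalues be $m$ zeros and distinct numbers $e_1,\dots,e_m\in(0,1/\sqrt m)$, so close to $e$ that
$$
\varphi(e_j)=me_j^2+e_j\sum_i(e_j-e_i)_+\in(c,1)\qquad\text{for all }j.
$$
Since $\bar d<3\sqrt m/(3m)=1/\sqrt m$, every $J_k$ lies in $J=[\bar d,d_1)$. By \eqref{eqn:curve}, the path crosses each of the $m$ lines $u=e_j$ as $v$ runs through each of the $m$ intervals $J_k$. At such a crossing $\psi'$ is continuous and nonzero, while $\varphi'$ jumps by $e_j$. So the slope $du/dv=\psi'(v)/\varphi'(u)$ jumps.
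\end{proof}

\section{Conclusion}\label{sec:conclusion}

The solution path of \eqref{eqn:problem} is the curve $uA(u)=vB(v)$, and its properties follow from inverting the left side. The upper clipping level never decreases along the path, while the lower one rises and falls with $vB(v)$. The two sides of the equation always describe the path in $O(p)$ operations. A list of its smooth arcs is equally cheap for the likelihood losses, but can have quadratic length for the projection onto $\mathcal C_\kappa$.

\appendix
\section*{Appendix 1}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
(a) Let $uI\preceq\Omega\preceq\kappa uI$, and write $V^T\Omega V=Q\diag(\mu_1,\dots,\mu_p)Q^T$ with $Q$ orthogonal. The rows and columns of $(Q_{ij}^2)$ sum to one. So the diagonal entries $x_i=\sum_jQ_{ij}^2\mu_j$ of $V^T\Omega V$ lie in $[u,\kappa u]$, and Jensen's inequality gives $\sum_il(x_i)\le\sum_jl(\mu_j)=L(\Omega)$. Since $\Tr(\Omega f(S))=\sum_id_ix_i$,
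$$
F(\Omega)\ \ge\ \sum_ig_i(x_i)\ \ge\ \sum_i\min_{u\le x\le\kappa u}g_i(x)\ =\ \Phi(u).
$$
The last step holds because, by \eqref{eqn:sign}, the $i$th minimum is attained at the point of $[u,\kappa u]$ nearest to $\tl_i$. As $\Omega(u,\kappa u)\in\mathcal C_\kappa$, problem \eqref{eqn:problem} reduces to minimizing $\Phi$.

Each minimum above is convex in $u$, being a partial minimum of a convex function over a convex set of pairs $(x,u)$. Its right derivative is $g_i'(u)$ if $u\ge\tl_i$, is $\kappa g_i'(\kappa u)$ if $\kappa u<\tl_i$, and is $0$ otherwise. By \eqref{eqn:sign}, these sum to $A(u)-\kappa B(\kappa u)$. Where $\Phi=\infty$, the interval $[u,\kappa u]$ lies to one side of the domain of $l$, and the formula holds by our convention.

(b) For $w$ near $u$, the last $a$ eigenvalues of $\Omega(w,\kappa w)$ equal $w$ and the first $b$ equal $\kappa w$. Therefore
$$
\Phi(w)=l_{a,b}(w)+r(w),\qquad r(w)=\sum_{b<i\le p-a}g_i\big(\max(w,\min(\tl_i,\kappa w))\big).
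$$
The indices in $r$ have $\tl_i\in[u,\kappa u]$, so $u$ minimizes $r$. If $u$ also minimizes $l_{a,b}$, it is a local and hence global minimizer of $\Phi$. Under the proviso, each term of $r$ is either constant near $u$ or has $g_i$ differentiable at $\tl_i$ with derivative zero. Thus $r(w)-r(u)=o(|w-u|)$. The convex functions $\Phi$ and $l_{a,b}$ then have the same one-sided derivatives at $u$, which gives the converse.

(c) Compute the $\tl_j$ and $\sigma_j$ in $O(p)$ operations. By \eqref{eqn:table} and binary search, a value of $\Phi'$ then costs $O(\log p)$. Call the finite positive members of the two sorted lists $(\tl_i)$ and $(\tl_i/\kappa)$ breakpoints. Since $\Phi'$ is nondecreasing, bisecting each list yields, in $O(\log^2p)$ operations, the last breakpoint $w_-$ with $\Phi'<0$ and the first breakpoint $w_+$ with $\Phi'\ge0$. Take $w_-=0$ or $w_+=\infty$ if there is none. By convexity, $(w_-,w_+]$ contains a minimizer of $\Phi$. No breakpoint lies in the interior of this interval, so on it $\Phi$ equals a single $l_{a,b}$ plus a constant. One scalar minimization over the interval gives $u^\star$, and binary search identifies the rectangles involved.
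\end{proof}

\begin{thebibliography}{99}

\bibitem[Afham(2026)]{Afham2026}
Afham, A. (2026). Projected Riemannian gradient descent for the Bures--Wasserstein barycenter: dimension-independent linear convergence at unit step size. arXiv:2609.03762.

\bibitem[Aubry et~al.(2018)Aubry, De~Maio, and Pallotta]{Aubry2018}
Aubry, A., A. De Maio, and L. Pallotta (2018). A geometric approach to covariance matrix estimation and its applications to radar problems. \emph{IEEE Transactions on Signal Processing} 66. arXiv:1704.06074.

\bibitem[Carlen(2010)]{Carlen2010}
Carlen, E. (2010). Trace inequalities and quantum entropy: an introductory course. In \emph{Entropy and the Quantum}, Contemporary Mathematics 529, 73--140.

\bibitem[Chi and Lange(2014)]{Chi2014}
Chi, E. C. and K. Lange (2014). Stable estimation of a covariance matrix guided by nuclear norm penalties. \emph{Computational Statistics \& Data Analysis} 80, 117--128.

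\bibitem[Oh et~al.(2015)Oh, Rajaratnam, and Won]{ORW}
Oh, S.-Y., B. Rajaratnam, and J.-H. Won (2015). Towards a sparse, scalable, and stably positive definite (inverse) covariance estimator. arXiv:1502.00471.

\bibitem[Rockafellar(1970)]{Rockafellar1970}
Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Tanaka and Nakata(2014)]{Tanaka2014}
Tanaka, M. and K. Nakata (2014). Positive definite matrix approximation with condition number constraint. \emph{Optimization Letters} 8, 939--947.

\bibitem[Tyler and Yi(2020)]{Tyler2020}
Tyler, D. E. and M. Yi (2020). Lassoing eigenvalues. \emph{Biometrika} 107. arXiv:1805.08300.

\bibitem[R.~T. Wang(2026)]{Wang2026}
Wang, R. T. (2026). Matrix nearness problems via Lie algebra. arXiv:2611.28046.

\bibitem[S.~Wang(2021)]{Wang2021}
Wang, S. (2021). An efficient numerical method for condition number constrained covariance matrix approximation. arXiv:2008.06851, version of January 2021.

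\bibitem[Won et~al.(2013)Won, Lim, Kim, and Rajaratnam]{Won2013}
Won, J.-H., J. Lim, S.-J. Kim, and B. Rajaratnam (2013). Condition-number-regularized covariance estimation. \emph{Journal of the Royal Statistical Society, Series B} 75(3), 427--450.

\end{thebibliography}
\end{document}
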